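# Timelike Spatiotemporal Tubes: Exact Long-Deadline Reach-Avoid-Stay Conditions for Reversible Robots with One Slip Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a robot with bounded inputs can complete a reach-avoid-stay task against every bounded disturbance, given enough time and with positive safety and input margins. We treat driftless systems with one more state than inputs, such as the differential drive. The input and disturbance sets are convex and symmetric, and satisfy a compatibility condition that covers standard box, ellipsoidal and pure-slip models. These sets define a cone of *timelike* directions, and the two-player game reduces to the geometry of timelike curves. The robot can be held somewhere in a region if and only if the region contains a closed timelike curve. For static obstacles and targets filled by a periodic timelike flow, the winning set of continuous controllers is the timelike envelope of the target. One tube with one-dimensional cross-section and a closed-form law then suffice. For arbitrary controllers and open targets, finitely many tubes suffice, also among moving obstacles in the slow limit. As an application, we find the narrowest corridor that can hold a differential-drive robot with box bounds. For small slip its width is quadratic in the slip bound, whereas a stationary circular tube needs a radius linear in it.

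## 1 Introduction

A differential-drive robot cannot cancel sideways slip directly. It has to turn and drive, which takes both room and actuator authority. Whether a Temporal Reach-Avoid-Stay (T-RAS) task can be completed therefore depends jointly on the obstacles, the input limits and the disturbance.

In principle, differential game theory decides this question [1, 2, 3]. It describes the winning set by a Hamilton–Jacobi–Isaacs equation or a discriminating kernel, and its strategies are generally discontinuous. Recent barrier constructions approximate maximal invariant sets with smoother inputs [4], but continuous safe feedback is subject to topological obstructions [5].

Spatiotemporal tubes (STTs) avoid solving the game. A moving set is planned offline, and a closed-form law keeps the state inside it [6]. Das, Basu, Verginis and Jagtap [7] applied this idea to the disturbed differential drive with circular tubes, and left input constraints for future work. Later work handles such constraints by reinforcement learning [8] or gives feasibility tests for a chosen tube [9]. These results do not say whether a task that defeats the tube method could be completed by another controller.

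We answer this question for reversible systems with one unactuated direction. The appropriate cross-section is a curve along which the robot can redirect every disturbance with admissible inputs. We call such a curve timelike. Under Assumption 1, and with positive margins, we prove the following.

1. The states that any controller can hold in a region are those on timelike curves that begin and end on closed timelike curves, all within the region (Theorem 5.4).
2. For static obstacles and a target filled by a periodic timelike flow, some continuous controller meets some deadline if and only if one timelike tube does (Theorem 5.5).
3. For any open target, finitely many tubes match arbitrary controllers, even those that observe the disturbance. This holds for static obstacles with a free deadline and for moving obstacles in the slow limit (Theorems 5.6 and 5.7).

The obstacles may have any shape. We do not determine the shortest deadline, and for fast obstacles we give only a sufficient condition.

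Several ingredients are borrowed. The feedback is a transverse-function law in the sense of Morin and Samson [10]. What is new is that such laws attain the limit of the input-constrained game. The timelike envelope comes from the theorem of Borchers and Araki in quantum field theory; see Strohmaier and Witten [11]. The opposition between closed curves and increasing functions in a cone field goes back to Hawking [12] and Sullivan [13]. Our disturbance strategies use ideas from Blackwell's approachability [14] and the extremal shift of Krasovskii and Subbotin [1].

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

The state space $M$ is a product of $m+1$ lines or circles, with the flat metric. Angles are lifted to real numbers when we subtract or mollify. The open ball of radius $r$ about the origin of $\mathbb R^{m+1}$ is $B_r$. For $u\in\mathbb R^m$ we write $Ju=(0,u)$. The letter $c$ denotes constants that may change from line to line.

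### 2.2 System Definition

Consider

$$
\dot\xi=F(\xi)(Ju+d),\qquad u\in\mathbf U,\quad d=(d_0,d')\in\mathbf D, \tag{1}
$$

where $F$ is a known smooth invertible matrix function. The set $\mathbf U\subset\mathbb R^m$ is open and bounded, and $\mathbf D\subset\mathbb R\times\mathbb R^m$ is compact. Both are nonempty, convex and symmetric about the origin. The unmatched component $d_0$ is the *slip*.

For the differential drive, $\xi=(x_1,x_2,\theta)$, $u=(v,\omega)$ and

$$
F=\begin{bmatrix}-\sin\theta&\cos\theta&0\\ \cos\theta&\sin\theta&0\\0&0&1\end{bmatrix}.
$$

This is the model of [7], with the disturbance written in the body frame.

The input $u=d_0a-d'$ turns the velocity in (1) into $d_0F(\xi)(1,a)$. We therefore define the open convex sets

$$
\mathbf A=\{a\in\mathbb R^m: d_0a-d'\in\mathbf U\ \ \forall d\in\mathbf D\},\qquad
\mathcal C=\{\lambda(1,a):\lambda>0,\ a\in\mathbf A\}.
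$$

**Assumption 1.** There is a continuous map $\phi:\mathbf U\to\mathbf D$ with $Ju+\phi(u)\in\mathcal C$ for all $u\in\mathbf U$.

This assumption is in force unless stated otherwise.

**Lemma 2.1.** Let $\bar d_0>0$. Assumption 1 holds in each of these cases:

- (a) $\mathbf U$ is arbitrary and $\mathbf D=[-\bar d_0,\bar d_0]\times\kappa\overline{\mathbf U}$, with $0\le\kappa<1$. Pure slip is the case $\kappa=0$.
- (b) $\mathbf U=\prod_{i=1}^m(-\bar u_i,\bar u_i)$ and $\mathbf D=\prod_{i=0}^m[-\bar d_i,\bar d_i]$, with $\bar d_i<\bar u_i$ for $i\ge1$.
- (c) $\mathbf U$ is the open unit ball and $\mathbf D=\{(\bar d_0w_0,Ew'):w_0^2+|w'|^2\le1\}$, with $\|E\|<1$.

**Proof.** In (a), take $\phi(u)=(\bar d_0,-\kappa u)$ and use $(1-\kappa)\mathbf U+\kappa\overline{\mathbf U}\subset\mathbf U$.

In (b), $\mathbf A=\{a:|a_i|<(\bar u_i-\bar d_i)/\bar d_0\}$. Take $\phi_0=\bar d_0$ and $\phi_i=-\bar d_iu_i/\bar u_i$.

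In (c), put $P=I-EE^\top$. Then $a\in\mathbf A$ exactly when $\bar d_0^2aa^\top\prec P$, that is, when $\bar d_0^2a^\top P^{-1}a<1$. Take $\phi(u)=(\bar d_0\sqrt{1-|E^\top u|^2},-EE^\top u)$. The slope $a=Pu/\phi_0(u)$ satisfies

$$
\bar d_0^2a^\top P^{-1}a=\frac{|u|^2-|E^\top u|^2}{1-|E^\top u|^2}<1.\qquad\square
$$

In case (c), $F(\xi)\mathcal C$ is the future cone of a Lorentzian metric, which explains our terminology.

### 2.3 System Specification

**Definition 2.2 (Controller).** For a given initial state, a *controller* maps measurable disturbance signals to measurable input signals with values in one compact set $\mathbf U_0\subset\mathbf U$. It must be nonanticipative: disturbances that agree almost everywhere on $[0,t]$ give inputs that do so. It is *continuous* if it is continuous for $L^1$ convergence on bounded intervals.

Controllers may thus have unlimited memory and may observe the current disturbance. By Gronwall's inequality, a locally Lipschitz dynamic feedback whose solutions are uniformly bounded on bounded intervals is continuous. A state-dependent disturbance is covered by the signal it generates.

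**Definition 2.3 (Holding and T-RAS).** A controller *holds* $\xi_0$ in an open set $G\subset M$ if all its trajectories from $\xi_0$ remain in one compact subset of $G$.

Let $\mathcal G\subset[0,1]\times M$ be relatively open, with slices $G_\sigma$, and let $T\subset G_1$ be open. A controller *solves the T-RAS task* with deadline $t_c>0$ if there are compact sets $\mathcal K\subset\mathcal G$ and $K_T\subset T$ such that, for every disturbance,

$$
(t/t_c,\xi(t))\in\mathcal K\quad(0\le t\le t_c),\qquad \xi(t)\in K_T\quad(t\ge t_c).
$$

We call $\mathcal K,K_T,\mathbf U_0$ its *margins*. The task is *static*, written $(G,T)$, if $G_\sigma=G$ for all $\sigma$.

Unlike the definition in [7], this one requires the robot to remain in the target.

**Problem 2.4.** Characterize the initial states from which these tasks can be completed, and give a closed-form law that completes them.

## 3 Timelike Spatiotemporal Tubes

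Throughout, $Q$ and $Q'$ denote compact convex subsets of $\mathcal C$. A *$Q$-curve* is a locally Lipschitz curve with $\gamma'\in F(\gamma)Q$ almost everywhere. A curve is *timelike* if it is a $Q$-curve for some $Q$.

Since $\mathcal C$ is open, for each compact $K\subset M$ and each $Q$ there are $\delta>0$ and $Q'$ with

$$
F(\xi)q+v\in F(\xi+y)Q'\qquad(\xi\in K,\ q\in Q,\ |y|,|v|\le\delta). \tag{2}
$$

**Definition 3.1 (Holding set).** For open $G$, the set $\mathcal H(G)$ is the union of the timelike curves $\mathbb R\to G$ that are periodic near $-\infty$ and periodic near $+\infty$.

The two end loops may differ. Thus $\mathcal H(G)\ne\emptyset$ exactly when $G$ contains a closed timelike curve.

**Definition 3.2 (Timelike envelope).** Let $W\subset G$ be open. A *sweep* is a continuous map $\gamma:[0,1]\times[-1,1]\to G$ such that

- all curves $s\mapsto\gamma(\sigma,s)$ are $Q$-curves for one $Q$;
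- the three sides $s=-1$, $s=1$ and $\sigma=1$ are mapped into $W$.

The *envelope* $\mathcal E_G(W)$ is the union of the images of all sweeps.

This is the construction described in [11], except that the endpoints may move within $W$. Small translations and (2) show that $\mathcal H(G)$ and $\mathcal E_G(W)$ are open. Short timelike segments show that $W\subset\mathcal E_G(W)$. Put

$$
\mathcal W(G,T)=\bigcup_{j\ge0}\mathcal E_G^{\,j}\big(\mathcal H(T)\big). \tag{3}
$$

This increasing union of open sets is fixed by $\mathcal E_G$, because the three sides of a sweep have compact image.

An open set $T$ is a *dock* if it carries a smooth vector field $Y(\xi)\in F(\xi)\mathcal C$ whose flow is complete in $T$ and periodic, with a common period. For the differential drive, every look-ahead target

$$
T=\{(x,\theta):x+\ell_1(\cos\theta,\sin\theta)\in T_0\},\qquad T_0\subset\mathbb R^2\text{ open},
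$$

is a dock when $(0,-1/\ell_1)\in\mathbf A$. The flow is rotation about the look-ahead point.

**Definition 3.3 (Timelike tube).** Let $I$ be an interval. A *timelike tube* is a smooth map $\gamma:[0,\infty)\times I\to M$, with relatively compact image and bounded first derivatives, such that

$$
\partial_s\gamma=\lambda F(\gamma)(1,a),\qquad \partial_t\gamma=F(\gamma)(b_0,b'),\qquad \inf\lambda>0,
$$

and, for some compact $\mathbf U_1\subset\mathbf U$,

$$
(d_0-b_0)a+b'-d'\in\mathbf U_1\qquad\text{for all }t,s\text{ and }d\in\mathbf D. \tag{4}
$$

Its cross-section at time $t$ is the curve $\gamma(t,I)$. It *starts through* $\xi_0$ if $\gamma(0,s_0)=\xi_0$ for some interior point $s_0$ of $I$.

**Lemma 3.4.**

- (a) If $\xi_0\in\mathcal H(G)$, a stationary tube with $I=\mathbb R$ starts through $\xi_0$ and lies in a compact subset of $G$.
- (b) If $\xi_0\in\mathcal E_G(W)$, then for all large $t_1$ a tube with compact $I$ starts through $\xi_0$ and lies in a compact subset of $G$. Its endpoints at all times, and its cross-sections for $t\ge t_1$, lie in a compact subset of $W$.
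- (c) If $W$ is a dock, one may take $I=\mathbb R$ in (b).

**Proof.** For (b), let $\xi_0=\gamma(\sigma_0,s_0)$ lie on a sweep. Extend $\gamma$ constantly in $\sigma$ outside $[0,1]$. Extend its curves a short distance beyond both ends, within $W$, by the flow of $F(\cdot)q$ for a fixed $q\in\mathcal C$. For (c), extend them to $\mathbb R$ by the periodic flow instead. For (a), take the curve of Definition 3.1, independently of $\sigma$.

In each case $\gamma$ is uniformly continuous, has compact image, and satisfies $\partial_s\gamma=F(\gamma)q(\sigma,s)$ with $q$ in one set $Q$. Convolve with a mollifier $\rho_\epsilon$. Uniformly as $\epsilon\to0$,

$$
\rho_\epsilon*\gamma=\gamma+o(1),\qquad
\partial_s(\rho_\epsilon*\gamma)=F(\gamma)(\rho_\epsilon*q)+o(1),
$$

and $\rho_\epsilon*q\in Q$ by convexity. In (b), restrict to a slightly smaller interval that still contains $[-1,1]$ in its interior. Add a constant of size $o(1)$ to restore the value $\xi_0$.

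For small fixed $\epsilon$, the inclusions persist and, by (2), the curves are $Q'$-curves. Uniform continuity bounds the first derivatives. The slopes lie in a compact subset of $\mathbf A$, so $d_0a-d'$ lies in a compact subset of $\mathbf U$. Finally, set $\sigma=\sigma_0+2t/t_1$. Then $(b_0,b')=O(1/t_1)$, and (4) holds for large $t_1$. $\square$

## 4 Controller Synthesis

The controller has one internal state $s$, which records the robot's place on the cross-section. With $e=\xi-\gamma(t,s)$ and a gain $k>0$, define

$$
\begin{bmatrix}\dot s\\u\end{bmatrix}
=H^{-1}\big(\partial_t\gamma(t,s)-ke\big),\qquad
H=\begin{bmatrix}-\partial_s\gamma(t,s)&F(\xi)J\end{bmatrix}. \tag{5}
$$

The law does not measure the disturbance. The next theorem shows that at high gain it nevertheless needs only the inputs allowed by (4), up to an arbitrarily small error.

**Theorem 4.1.** For every timelike tube there is $c$ such that the following holds for all large $k$. If $|e(0)|\le k^{-2}$, then for every disturbance, and as long as $s\in I$,

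$$
|e(t)|\le c/k,\qquad \operatorname{dist}(u(t),\mathbf U_1)\le c/k.
$$

If $I=\mathbb R$, the solution exists for all time and (5) is a continuous controller.

**Proof.**

**Step 1: The error.** At $e=0$,

$$
H=F(\gamma)\begin{bmatrix}-\lambda&0\\-\lambda a&\mathrm{Id}\end{bmatrix}
$$

has a uniformly bounded inverse. Hence there is $e_0>0$ such that, for $|e|\le e_0$, the inverse is bounded and differs from its value at $e=0$ by $O(|e|)$. In this region, (1) and (5) give $\dot e=-ke+F(\xi)d$. Thus

$$
ke(t)=k\exp(-kt)e(0)+\int_0^t k\exp(-k(t-\tau))F(\xi(\tau))d(\tau)\,d\tau. \tag{6}
$$

So $|e|\le c/k$, and for large $k$ the region is never left. By (5), the signals $u$, $\dot s$ and $\dot\xi$ are bounded independently of $k$.

**Step 2: The input.** Put $\hat d(t)=\int_0^tk\exp(-k(t-\tau))d(\tau)\,d\tau$. Since $\mathbf D$ is convex and contains $0$, we have $\hat d\in\mathbf D$. Step 1 gives $\|F(\xi(\tau))-F(\xi(t))\|\le c(t-\tau)$, so (6) yields

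$$
ke=F(\gamma)\hat d+O(1/k).
$$

Substituting in (5),

$$
\lambda\dot s=\hat d_0-b_0+O(1/k),\qquad
u=(\hat d_0-b_0)a+b'-\hat d'+O(1/k).
$$

The input bound now follows from (4).

**Step 3: Global existence.** If $I=\mathbb R$, the bounds on $\dot s$ and $\dot\xi$ exclude finite escape. The closed loop is smooth and affine in $d$, so Gronwall's inequality gives continuity. $\square$

**Corollary 4.2.** Let $S\subset\mathcal W(G,T)$ be compact. There are finitely many tubes such that, from every state in $S$, following a bounded number of them in succession with (5) solves the static task $(G,T)$. The deadline and margins are common to all of $S$.

**Proof.** By compactness, $S\subset W_j:=\mathcal E_G^{\,j}(\mathcal H(T))$ for some $j$. We use induction on $j$. Each tube serves a ball of initial states by Theorem 4.1, so it suffices to treat a neighborhood of each point of $S$.

For $j=0$, apply Lemma 3.4(a) in $T$. For $j>0$, apply Lemma 3.4(b) with $W=W_{j-1}$. Run (5) until $t=t_1$ or until $s$ reaches an end of $I$. For large $k$, the state stays in a compact subset of $G$ and ends in a fixed compact subset of $W_{j-1}$. The induction hypothesis applies to that set. $\square$

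**Remark 4.3.** Condition (4) places no separate restriction on the speed of the obstacles. Any tube with $I=\mathbb R$ that starts through $\xi_0$ and satisfies the inclusions of Definition 2.3 yields a solution with the given deadline.

## 5 Completeness

We now extract timelike curves and sweeps from an arbitrary controller. In Lemmas 5.1–5.3, the controller has inputs in $\mathbf U_0$ and keeps the state in a compact set $K$. We may take $\mathbf U_0$ convex and symmetric. Put

$$
Q_0=\operatorname{conv}\{Ju+\phi(u):u\in\mathbf U_0\}\subset\mathcal C,
$$

and let $\delta$ and $Q'$ be given by (2) for $K$ and $Q_0$. We may decrease $\delta$ when needed. A *history* is a disturbance on an interval $[0,\tau]$.

**Lemma 5.1 (Probing).** For every history and every $h>0$, there are two continuations, with trajectories $\xi^\pm$, and a Lipschitz curve $\zeta:\mathbb R\to M$ with $\zeta(0)=\xi(\tau)$, such that for $s\ge0$,

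$$
|\zeta(\pm s)-\xi^\pm(\tau+s)|\le ch,\qquad
\operatorname{dist}\big(\zeta'(\pm s),F(\xi^\pm(\tau+s))Q_0\big)\le ch\ \text{ a.e.}
$$

The constant depends only on the system, $K$ and $\mathbf U_0$. If the controller is continuous and the history is zero, then $\zeta(s)$ is jointly continuous in $(\tau,s)$.

**Proof.** Fix a sign and divide $[\tau,\infty)$ into intervals of length $h$. Let $\bar u=0$ on the first interval. On each later one, let $\bar u$ be the mean of $u$ over the preceding interval. Apply the disturbance

$$
d=\pm\phi(\pm\bar u).
$$

Nonanticipativity makes this recursion well defined. Put

$$
q=J(\pm\bar u)+\phi(\pm\bar u)\in Q_0,\qquad R(t)=\int_\tau^tJ(u-\bar u).
$$

The integral telescopes, so $|R|\le h\max_{\mathbf U_0}|u|$. Moreover, $\dot\xi^\pm=F(\xi^\pm)(\pm q+\dot R)$, and hence

$$
\frac{d}{dt}\big(\xi^\pm-F(\xi^\pm)R\big)=\pm F(\xi^\pm)q+O(h).
$$

The curve $\zeta(\pm s)=(\xi^\pm-F(\xi^\pm)R)(\tau+s)$ satisfies both estimates.

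For the last claim, truncate the disturbance to zero after $j$ intervals. If this signal is $L^1$-continuous in $\tau$, so is the input, and its mean over the $j$th interval is continuous in $\tau$. Hence the next truncation is also $L^1$-continuous. By induction, $(u,d)$ depends continuously on $\tau$ on bounded intervals. Gronwall's inequality gives the claim. $\square$

**Lemma 5.2 (Closing).** For $0<\epsilon<\delta$ there is $L$, depending only on $K$ and $\epsilon$, with the following property. Suppose that after some history, every continuation keeps the state in $S\subset K$ during $[\tau,\tau+L]$. If $O$ is open, $\epsilon<r\le\delta$ and $S+B_r\subset O$, then

$$
\xi(\tau)+B_{r-\epsilon}\subset\mathcal H(O).
$$

**Proof.** Choose an integer $L$ such that fewer than $L$ sets of diameter $\epsilon/4$ cover $K$. Apply Lemma 5.1 with $ch\le\epsilon/8$. There are integers $1\le i<j\le L$ with $\zeta(i)$ and $\zeta(j)$ at distance at most $\epsilon/2$.

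Close this arc by adding on $[i,j]$ a linear correction that vanishes at $i$. Its size and derivative are at most $\epsilon/2$. Repeat the resulting loop for all $s\ge i$, and treat the negative half in the same way. Now translate the curve by any $y\in B_{r-\epsilon}$.

Each point of the new curve is at distance less than $r$ from a state $\xi\in S$, and its velocity is within $\epsilon$ of $F(\xi)Q_0$. So the curve lies in $O$, and it is timelike by (2). It passes through $\xi(\tau)+y$. $\square$

**Lemma 5.3 (Barrier).** Let $W\subset G$ be open with $\mathcal E_G(W)=W$, and let $0<r\le\delta$. Suppose that after some history, every continuation keeps the state during $[\tau,\tau']$ in a set $S\subset K$ with $S+B_r\subset G$, and gives $\xi(\tau')+B_r\subset W$. Then $\xi(\tau)+B_r\subset W$.

**Proof.** Put $Z=M\setminus W$.

**Step 1: Normals of $Z$.** Let $z\in Z\cap G$ and $\nu\ne0$ satisfy $z+\nu+B_{|\nu|}\subset W$. We claim that $\nu^\top w$ has one strict sign for $w\in F(z)\mathcal C$.

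Otherwise this convex cone contains $w$ with $\nu^\top w=0$ and $|w|=|\nu|$. On $[0,1]\times[-1,1]$ define

$$
\gamma(\sigma,s)=z+\epsilon sw+\chi\nu,\qquad \chi=\epsilon^2(s^2+\sigma).
$$

For small $\epsilon$ its curves are $Q$-curves for one $Q$, since $\partial_s\gamma=\epsilon(w+2\epsilon s\nu)$. Also,

$$
|\gamma-z-\nu|^2=\big(\epsilon^2s^2+(1-\chi)^2\big)|\nu|^2\le(1-\chi+\chi^2)|\nu|^2.
$$

So $\gamma(\sigma,s)\in W$ except at $(0,0)$, where it equals $z$. Thus $\gamma$ is a sweep and $z\in\mathcal E_G(W)=W$, a contradiction.

**Step 2: The disturbance.** Suppose $\xi(\tau)+y\in Z$ with $|y|<r$. Partition $[\tau,\tau']$ by times $t_j$ with spacing $h$. Let $z_j\in Z$ be nearest to $\xi(t_j)+y$, and put $\nu_j=\xi(t_j)+y-z_j$. Then $\nu_0=0$.

As long as $|\nu_j|<r-|y|$, we have $z_j\in\xi(t_j)+B_r\subset G$, and (2) gives $F(\xi(t_j))Q_0\subset F(z_j)\mathcal C$. By Step 1, for one choice of sign and every $u\in\mathbf U_0$, the value $d=\pm\phi(\pm u)$ satisfies

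$$
\nu_j^\top F(\xi(t_j))(Ju+d)\le0.
$$

This is trivial if $\nu_j=0$. A minimizer of $\nu_j^\top F(\xi(t_j))d$ over $\mathbf D$ therefore satisfies the inequality for all $u\in\mathbf U_0$ at once. Apply that minimizer on $[t_j,t_{j+1})$.

Since $F(\xi)$ changes by $O(h)$ on this interval,

$$
|\nu_{j+1}|^2\le|\nu_j+\xi(t_{j+1})-\xi(t_j)|^2\le|\nu_j|^2+ch^2.
$$

For small $h$, induction gives $|\nu_j|^2\le ch(\tau'-\tau)<(r-|y|)^2$ up to the final time. Hence $\xi(\tau')+B_r$ meets $Z$, a contradiction. $\square$

We can now solve Problem 2.4.

**Theorem 5.4 (Holding).** For open $G$, the following are equivalent:

1. Some controller holds $\xi_0$ in $G$.
2. $\xi_0\in\mathcal H(G)$.
3. The law (5), along one stationary tube, holds $\xi_0$ in $G$.

**Proof.** Assume 1, and decrease $\delta$ so that $K+B_\delta\subset G$. Lemma 5.2 with $\tau=0$, $S=K$, $r=\delta$ and $\epsilon=\delta/2$ gives 2. Lemma 3.4(a) and Theorem 4.1 show that 2 implies 3. Finally, 3 implies 1. $\square$

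**Theorem 5.5 (Continuous controllers).** For a static task $(G,T)$ whose target is a dock, the following are equivalent:

1. Some continuous controller solves the task from $\xi_0$ with some deadline.
2. $\xi_0\in\mathcal E_G(T)$.
3. For every sufficiently large deadline, the law (5), along one tube, solves the task from $\xi_0$.

**Proof.** Assume 1. Decrease $\delta$ so that $K+B_\delta\subset G$ and $K_T+B_\delta\subset T$. Let $\zeta_\tau$ be the curve of Lemma 5.1 for the zero history on $[0,\tau]$, with a fixed $h$ such that $ch<\delta$. Define

$$
\gamma(\sigma,s)=\zeta_{\sigma t_c}(st_c),\qquad(\sigma,s)\in[0,1]\times[-1,1].
$$

This map is continuous and takes values in $G$. By (2), its curves are $t_cQ'$-curves.

The point $\gamma(\sigma,s)$ is within $ch$ of a state attained at time $(\sigma+|s|)t_c$. It therefore lies in $T$ whenever $\sigma+|s|\ge1$, and in particular on the three required sides. Since $\gamma(0,0)=\xi_0$, statement 2 follows.

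Lemma 3.4(c) and Theorem 4.1 show that 2 implies 3, with a continuous controller. Hence 3 implies 1. $\square$

**Theorem 5.6 (Arbitrary controllers).** A static task $(G,T)$ can be solved from $\xi_0$ with some deadline if and only if $\xi_0\in\mathcal W(G,T)$. In that case, the law (5) along finitely many tubes solves it.

**Proof.** Sufficiency is Corollary 4.2. For necessity, choose $\delta$ as in the preceding proof. Lemma 5.2, with $\tau=t_c$ and $S=K_T$, gives $\xi(t_c)+B_{\delta/2}\subset\mathcal H(T)$ for every disturbance. Apply Lemma 5.3 on $[0,t_c]$ with $W=\mathcal W(G,T)$ and $r=\delta/2$. $\square$

For moving obstacles, fix $N\ge1$, put $W^{(N)}=T$, and define for $j=N-1,\dots,0$

$$
G^{(j)}=\bigcap_{\sigma\in[j/N,(j+1)/N]}G_\sigma,\qquad
W^{(j)}=\mathcal W\big(G^{(j)},\,W^{(j+1)}\cap G^{(j)}\big). \tag{7}
$$

Each $G^{(j)}$ is open, because $\mathcal G$ is open and the interval is compact.

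**Theorem 5.7 (Slowly moving obstacles).** The following are equivalent:

1. The task can be solved from $\xi_0$ for arbitrarily large deadlines, with common margins.
2. $\xi_0\in W^{(0)}$ for some $N$.
3. The law (5), along finitely many tubes, solves the task from $\xi_0$ for all sufficiently large deadlines, with common margins.

**Proof.** Put $t_j=jt_c/N$. Assume 2. Starting at time $t_j$, solve the $j$th static task in (7) by Corollary 4.2. Inductively, its initial states lie in a compact subset of $W^{(j)}$ that does not depend on $t_c$. Take $t_c/N$ larger than the $N$ resulting deadlines, and let the last controller run forever. This proves 3, which implies 1.

Assume 1. Add $\{1\}\times K_T$ to $\mathcal K$, and let $K$ be the projection of $\mathcal K$ to $M$. Decrease $\delta$ so that $K_T+B_\delta\subset T$ and

$$
\xi+B_\delta\subset G_{\sigma'}\qquad\text{whenever }(\sigma,\xi)\in\mathcal K,\ \sigma'\in[0,1],\ |\sigma'-\sigma|\le\delta.
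$$

Choose $N\ge2/\delta$, and put $\epsilon=\delta/(N+1)$ and $r_j=(j+1)\epsilon$. Then choose a feasible deadline with $t_c/N\ge L$, where $L$ comes from Lemma 5.2.

For $0\le j\le N$, let $S_j$ be the set of states attained during $[t_j,t_{j+1}]$ under all disturbances. Our choices give $(S_j\cup S_{j+1})+B_\delta\subset G^{(j)}$ for $j<N$. We claim that

$$
S_j+B_{r_j}\subset W^{(j)}.
$$

This holds for $j=N$. If it holds for $j+1$, Lemma 5.2 gives, for every disturbance,

$$
\xi(t_{j+1})+B_{r_j}\subset\mathcal H\big(W^{(j+1)}\cap G^{(j)}\big)\subset W^{(j)}.
$$

Lemma 5.3 on $[\tau,t_{j+1}]$, for each $\tau\in[t_j,t_{j+1}]$, proves the claim for $j$. The case $j=0$ gives 2. $\square$

**Remark 5.8.** For pure slip, the probing disturbances are constants $\pm\bar d_0$. Surviving these two disturbances with positive margins, each known in advance, therefore implies that all disturbances can be survived. Likewise, the proof of Theorem 5.5 uses only step disturbances. A continuous controller that passes those tests with common margins yields one that handles every disturbance, possibly with a later deadline.

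**Remark 5.9.** The constructions of Sections 3 and 4 need only $\mathbf A\ne\emptyset$. Necessary conditions can be taken from any smaller disturbance set that satisfies Assumption 1. For example, consider a differential drive with box inputs and disturbances $d_0^2+d_1^2\le D^2$, $|d_2|\le\bar d_2$, where $D<\bar v$ and $\bar d_2<\bar\omega$. The sufficient conditions use $|a_1|<\sqrt{\bar v^2-D^2}/D$. Restricting to $d_1=0$ gives necessary conditions with $|a_1|<\bar v/D$ and the same bound on $a_2$. We do not claim exactness for this mixed model.

## 6 Case Studies

In the first two studies, the differential drive has the box bounds of Lemma 2.1(b). Write $D=\bar d_0$ for the slip bound, and $V=\bar v-\bar d_1$ and $\Omega=\bar\omega-\bar d_2$ for the net input limits. Put $\mu=V/D$ and $\ell=D/\Omega$. After reparametrization, timelike curves satisfy

$$
x_1'=a_1\cos\theta-\sin\theta,\qquad x_2'=a_1\sin\theta+\cos\theta,\qquad\theta'=a_2, \tag{8}
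$$

with $a$ in a compact subset of $\{|a_1|<\mu,\ |a_2|<1/\ell\}$.

An open planar set $P$ *can hold* the robot if some initial state can be held in $P\times S^1$. By Theorem 5.4, this means that (8) has a closed solution over $P$.

### 6.1 The Narrowest Corridor

**Theorem 6.1.** The corridor $|x_2|<w$ can hold the robot if and only if

$$
w>w^*:=\frac{\sqrt{V^2+D^2}-V}{\Omega}.
$$

**Proof.** Put $\theta_0=\operatorname{arccot}\mu$ and $g(\theta)=\cos\theta-\mu|\sin\theta|$. Then $g>0$ on $(-\theta_0,\theta_0)$, and

$$
\ell\int_0^{\theta_0}g=\ell\big(\sqrt{1+\mu^2}-\mu\big)=w^*.
$$

Let $\operatorname{sat}_\mu$ denote truncation to $[-\mu,\mu]$.

**Step 1: Necessity.** Suppose $w\le w^*$ and a closed solution exists. In the band $|\theta|<\theta_0$ we have $x_2'\ge g(\theta)>0$, so the solution cannot remain there. A visit to $\theta=0$ would thus lie on a full excursion into the band. During it, $x_2$ would increase by at least $\ell\int g(\theta)|\theta'|\,ds\ge2w^*$, which is impossible.

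Rotation of the plane by $\pi$ excludes $\theta=\pi$ too, and lets us assume $0<\theta<\pi$. Define

$$
f=x_1-x_2\operatorname{sat}_\mu(\cot\theta).
$$

Where $|\cot\theta|<\mu$, we have $|x_2a_2|<w^*/\ell<\sin\theta_0<\sin\theta$, and so

$$
f'=-\frac1{\sin\theta}+\frac{x_2a_2}{\sin^2\theta}<0.
$$

Almost everywhere on the remaining set,

$$
f'\le\mu\big(|\cos\theta|-\mu\sin\theta\big)-\sin\theta-\mu|\cos\theta|=-(1+\mu^2)\sin\theta<0.
$$

Thus $f$ strictly decreases along a closed curve, a contradiction.

**Step 2: Sufficiency.** Let $w>w^*$. Choose $0<\tilde\mu<\mu$ and $\tilde\ell>\ell$ with $\tilde w:=\tilde\ell(\sqrt{1+\tilde\mu^2}-\tilde\mu)<w$. Start at $x_2=-\tilde w$, $\theta=-\pi/2$, and follow four arcs.

1. Turn to $\pi/2$ with $a_2=1/\tilde\ell$ and $a_1=-\operatorname{sat}_{\tilde\mu}(\cot\theta)$. Then $x_2$ rises monotonically to $\tilde w$. The net change of $x_1$ is zero, because $x_1'$ is odd in $\theta$.
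2. Use $a=(-\tilde\mu,0)$ until $x_2=-\tilde w$. This changes $x_1$ by $-2\tilde w/\tilde\mu$.
3. Turn back to $-\pi/2$ with $a_2=-1/\tilde\ell$ and the same rule for $a_1$. Again $x_2$ rises to $\tilde w$, with no net change of $x_1$.
4. Use $a=(\tilde\mu,0)$ until $x_2=-\tilde w$. This changes $x_1$ by $2\tilde w/\tilde\mu$.

The resulting curve is closed, timelike and inside the corridor. $\square$

Smoothing this curve and translating it slowly gives a timelike tube. For $w>w^*$, a robot started on the curve can therefore also travel any distance along the corridor and stay there.

### 6.2 Convex Cross-Sections

**Theorem 6.2.** Let $P$ be bounded, open and convex. If $P$ can hold the robot, then $\operatorname{diam}P>2D/\Omega$. Conversely, if this inequality holds, then $P$ can hold the robot for all sufficiently large $V$.

**Proof.** Write $\mathsf e=(\cos\theta,\sin\theta)$ and $\mathsf n=(-\sin\theta,\cos\theta)$. Let $\psi(\theta)$ be the midpoint of the interval $\{x\cdot\mathsf e:x\in P\}$. Since $\psi(\theta+\pi)=-\psi(\theta)$, it has a periodic primitive. For a closed solution of (8) with period $\Lambda$, integration by parts gives

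$$
\Lambda=\oint\mathsf n\cdot dx=\oint(x\cdot\mathsf e-\psi)\,d\theta
\le\frac{\operatorname{diam}P}{2}\oint|d\theta|<\frac{\operatorname{diam}P}{2\ell}\Lambda.
$$

This proves the first claim.

For the converse, choose coordinates with $[-L,L]\times\{0\}\subset P$ and $L>\tilde\ell>\ell$. Let $(\rho,\vartheta)$ run counterclockwise, at constant speed and with period one, around the boundary of $[-L,L]\times[0,1]$. Put $\lambda=2(L-\tilde\ell)+\tilde\ell|\vartheta'|$. Then $\lambda-\rho\vartheta'$ has mean zero, so it has a periodic primitive $p$.

For small $\beta>0$, the closed curve

$$
\theta=\beta\vartheta,\qquad x=\rho\,\mathsf e+\beta p\,\mathsf n
$$

lies over $P$. Its lateral speed $\mathsf n\cdot x'=\beta\lambda$ is bounded away from zero and is at least $\tilde\ell|\theta'|$. Its forward speed is bounded. Hence it is timelike for large $V$. $\square$

**Comparison.** A stationary circular tube needs a radius greater than $D/\Omega$, whatever the controller and the speed limit. By the isodiametric inequality, every non-circular convex region of area $\pi(D/\Omega)^2$ can hold a sufficiently fast robot. In this sense the disc is the worst convex cross-section.

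In a corridor, $w^*\sim D^2/(2V\Omega)$ as $D\to0$, and a stationary disc needs more than $2V/D$ times this clearance. For $V=1$ m/s, $\Omega=1$ rad/s and $D=0.1$ m/s, the disc needs a radius above 100 mm. A corridor of half-width 5 mm suffices.

### 6.3 Limits of Continuous Control

The following examples use the standard fact that the complex square root has no continuous selection.

**Iteration in (3) can be necessary.** Take $(z,y,w)\in S^1\times\mathbb R\times\mathbb C$ with

$$
\dot z=d_0,\quad \dot y=u_1,\quad \dot w=u_2+iu_3,\qquad |d_0|\le1,\quad|u_1|<1,\quad|u_2|,|u_3|<R.
$$

Put $q=y+i\sin z$, $G=\{|w^2-q|<1/2\}$ and $T=G\cap\{y>2\}$. Start at $(0,-3,i\sqrt3)$. For $R>1$, the field $(1,0,i\cos z/(2w))$ preserves $w^2-q$ and makes $T$ a dock.

A sampled controller solves this task. Use $u_1=1/2$ until $y=3$, and then $u_1=0$. At time $jh$, choose a square root $w_j$ of $q(jh)$ nearest to the previous one, and move $w$ linearly to it during the next period. Then

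$$
|w_j-w_{j-1}|^2\le|w_j^2-w_{j-1}^2|\le2h.
$$

So $|w^2-q|\le1/4$ for small $h$, and the inputs are admissible for large $R$.

Suppose a continuous controller solves the task. Apply $d_0=\beta\in[-1,1]$ during $[0,\pi/2]$, and zero afterwards. For $\beta=\pm1$ we have $|q|\ge1$ throughout, so $|\arg(w^2/q)|<\pi/6$. In these two cases $q$ passes on opposite sides of the origin, so $\operatorname{Re}w(t_c)$ has opposite signs. By continuity it vanishes for some $\beta$, which is impossible in $T$. Theorems 5.5 and 5.6 now give $\mathcal E_G(T)\ne\mathcal W(G,T)$.

**One slip direction is essential.** Replace $y$ by $\sin\tilde z$, where $\tilde z$ is a second angle driven only by a disturbance bounded by one. The same sampled rule holds the state in $G$ for large $R$.

Start at $(\tilde z,z,w)=(\pi/2,0,1)$. Let $d$ take $(\tilde z,z)$ once around the boundary of $[-\pi/2,\pi/2]^2$, and apply $\beta d$ with $0\le\beta\le1$. At the final time $q=1$, so safety requires $\operatorname{Re}w\ne0$. Its sign is positive for $\beta=0$. It is negative for $\beta=1$, because $q$ then winds once around the origin with $|q|\ge1$. Hence no continuous controller holds this state, in contrast with Theorem 5.4.

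## 7 Conclusion and Future Work

For reversible systems with one slip direction that satisfy Assumption 1, we characterized robust holding and long-deadline reach-avoid-stay under input constraints, with positive margins. The answers depend on the input and disturbance bounds only through a field of cones. Whenever these tasks can be completed, finitely many timelike tubes and a closed-form law complete them.

Three questions remain open here: the shortest feasible deadline, an exact criterion without Assumption 1, and a bound on the number of tubes needed among planar obstacles.
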